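\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\Proj}{\mathbf{P}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Xe}{\mathcal{X}_{\epsilon}}
\newcommand{\Xp}{\mathcal{X}_{\epsilon'}}
\DeclareMathOperator{\vol}{vol}

\title{A Sharp Free-Volume Threshold for Navigation Between Typical Points Among Arbitrary Obstacles in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove convergence of a safety velocity cone controller from a bound on the free volume, with no assumption on the shape, regularity or separation of the obstacles. A velocity-controlled robot must keep a margin $\epsilon$ from an unknown closed subset of $\R^n$. Its start and target are drawn from the Gaussian law $\mathcal{N}(0,\sigma^2I_n)$ conditioned on clearance at least $\epsilon'>\epsilon$, and it tracks a slow reference path through one blindly chosen random waypoint. Let $h^2=\epsilon'^2-\epsilon^2$ and $0<\eta<1$. If the points with that clearance have Gaussian volume at least $\exp(-(1-\eta)^2h^2/2\sigma^2)$, the robot converges safely except with probability $(30/\eta)\exp(-\eta^2h^2/32\sigma^2)$. For $\sigma$ of order $n^{-1/2}$ both quantities are exponentially small in $n$, and the threshold is sharp: with $1+\eta$ in place of $1-\eta$, half of the pairs may admit no safe path. We also treat overlapping Poisson obstacles of arbitrary compact shape and orientation whose $\epsilon$-neighborhoods have at most the volume of a ball of radius $\rho\epsilon$. For fixed $\rho$, a time-invariant version of the controller joins two given free points up to $\epsilon e^{c\sqrt n}$ apart, with high probability, at mean coverage up to $cn$. This order of coverage is optimal for isotropic obstacles.
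\end{abstract}

\section{Introduction}
Making a navigation law safe is much easier than making it converge. Potential fields \cite{Khatib} have local minima, which navigation functions \cite{KR} remove with the help of a map. Without a map, Berkane \cite{Berkane} proposed to project a nominal velocity onto the tangent cone of the free space, called the {\it safety velocity cone} (SVC). This law is formulated for any closed free space in any dimension, but its convergence to the target is studied in \cite{Berkane} for disjoint balls. Other guarantees for static reactive laws need separated obstacles and a curvature condition \cite{AK,SB24,SB25}. Hybrid feedback handles non-convex obstacles in the plane \cite{Sawant2} and disjoint convex obstacles in $\R^n$ \cite{SawantN}. For general shapes in general dimension, one can explore the free space, either systematically \cite{BKS} or by injecting noise \cite{Elam}.

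A second line of work asks how much clutter a typical environment can hold before it becomes impassable. Karaman and Frazzoli \cite{KF} found a phase transition for flight through a planar random forest. Equal balls with Poisson centers in high dimension have been studied as the random Lorentz gas \cite{Biroli}, and Charbonneau and Michelen \cite{CM} obtained a percolation threshold for its free space that is linear in the dimension.

These works leave open whether the {\it amount} of free space can, by itself, guarantee that a reactive controller arrives. We show that it can in high dimension, and we find the exact exponent of the amount needed.

\subsection{Contributions of the Paper}
We keep the projection of \cite{Berkane} and replace the fixed target in its nominal law by a point of a reference path. The path is chosen without any information on the obstacles. Let $\epsilon$ be the safety margin, let $\epsilon'>\epsilon$, and put $h=\sqrt{\epsilon'^2-\epsilon^2}$.

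We first prove that the robot cannot be trapped while a sufficiently slow reference stays at distance less than $h$ from the set of points of clearance $\epsilon'$ (Theorem~\ref{thm:track}). That set may be disconnected, and the reference may itself be unsafe.

The main result (Theorem~\ref{thm:volume}) applies to every closed obstacle set. If the points of clearance $\epsilon'$ have enough Gaussian volume, a single random waypoint supplies such a reference for all but a small fraction of the pairs of these points. In high dimension, no planner can improve the volume exponent, even with a map (Theorem~\ref{thm:sharp}).

For Poisson obstacles of arbitrary compact shape and bounded volume radius, a time-invariant law that follows the straight segment succeeds with high probability at coverage linear in $n$. This is the optimal order for isotropic obstacles (Theorem~\ref{thm:poisson}). The convergence results also hold for a continuous controller computed from a range scan (Theorem~\ref{thm:cont}).

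The probabilistic guarantees are aimed at large $n$ and give no useful bounds for cluttered planar or spatial scenes. They are not almost global, and cannot be, since arbitrary obstacles may enclose some free points.

Several ingredients are borrowed. Routing through a random intermediate point is due to Valiant and Brebner \cite{VB}. Hsu et al.\ \cite{Hsu} compared free spaces with two different margins to handle narrow passages. The regularity in Lemma~\ref{lem:cone} is a quantitative form of an observation of Fu \cite{Fu}. Rotating one Gaussian vector into another is the device of Maurey and Pisier \cite{Pisier}. Lemma~\ref{lem:chain} combines second moments with concentration, as in \cite{Frieze}, along a Gaussian smoothing, as in \cite{OV}.

\subsection{Organization of the Paper and Notation}
Section~\ref{sec:tools} states two known tools. Section~\ref{sec:det} contains the deterministic analysis. Section~\ref{sec:volume} establishes the volume threshold, Section~\ref{sec:poisson} treats random worlds, and Section~\ref{sec:cont} gives the continuous implementation.

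{\bf Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\mathcal{B}(x,R)$ for an open ball and $\vol$ for Lebesgue measure. The distance to a set $\mathcal{S}$ is $\dist_{\mathcal S}$, with $\dist_\emptyset=\infty$, and the metric projection onto it is $\Proj_{\mathcal S}$. The symbols $G,G_1,G_2,\dots$ denote standard Gaussian vectors in $\R^n$, independent of each other and of all other data. The scalar standard normal distribution function is $\Phi$. A solution of a differential equation is a locally absolutely continuous curve that satisfies it at almost every time.

\section{Projected dynamics and concentration}\label{sec:tools}
The Bouligand tangent cone of a closed set $\mathcal X$ at $x\in\mathcal X$ is
\[
\T_{\mathcal X}(x):=\Big\{z:\liminf_{s\to0^+}\dist_{\mathcal X}(x+sz)/s=0\Big\}.
\]

\begin{theorem}[{\cite{Cornet}, \cite[Secs.~4--6]{HBD}}]\label{thm:exist}
Let $\mathcal U$ be a relatively open subset of a closed set $\mathcal X$. Suppose that each point of $\mathcal U$ has a neighborhood and a constant $M$ such that
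\begin{equation}\label{eq:prox}
\xi^\top(p-x)\le M\|\xi\|\,\|p-x\|^2
\end{equation}
for all $x,p\in\mathcal U$ in that neighborhood and all $\xi$ in the polar cone of $\T_{\mathcal X}(x)$. If $f$ is locally Lipschitz, then $\dot x=\Proj_{\T_{\mathcal X}(x)}(f(t,x))$ has a unique maximal solution in $\mathcal U$ from each initial condition in $\mathcal U$. It is defined for all $t\ge0$ if it stays in a compact subset of $\mathcal U$.
\end{theorem}

Condition \eqref{eq:prox} is prox-regularity. It passes to limits of normals and therefore includes Clarke regularity. Time dependence is covered by treating $t$ as an unconstrained state.

The second tool follows from Gaussian isoperimetry and the bound $\Phi(-b)\le\frac12e^{-b^2/2}$.

\begin{theorem}[Gaussian concentration \cite{Ledoux}]\label{thm:conc}
Let $\mathcal S\subset\R^n$ be closed and $b,g\ge0$. If $\Prob(G\in\mathcal S)\ge\frac12e^{-b^2/2}$, then $\Prob(\dist_{\mathcal S}(G)>b+g)\le e^{-g^2/2}$.
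\end{theorem}

\section{Safety velocity cones among arbitrary obstacles}\label{sec:det}
\subsection{Problem Formulation}
The obstacle set $\Ob\subset\R^n$ is closed and otherwise arbitrary. It includes the boundary of the workspace, if there is one. For $0<\epsilon<\epsilon'$, define
\[
\Xe:=\{x:\dist_\Ob(x)\ge\epsilon\},\qquad h:=\sqrt{\epsilon'^2-\epsilon^2},
\]
and define $\Xp\subset\Xe$ in the same way. A robot with dynamics $\dot x=u$ has to move from $x_0$ to $x_d$ inside $\Xe$. Writing $\T(x):=\T_{\Xe}(x)$, we study the closed loop
\begin{equation}\label{eq:svc}
\dot x\in k\,\Proj_{\T(x)}(r-x),\qquad x(0)=x_0,
\end{equation}
where $k>0$ and $r$ is a reference point. For $r\equiv x_d$ this is the controller of \cite{Berkane}. The robot never has to sense or find the set $\Xp$.

\subsection{The Geometry of Two Margins}
Consider the closed convex set
\begin{equation}\label{eq:V}
\V(x):=\{z:2(o-x)^\top z\le\|o-x\|^2-\epsilon^2\ \ \forall o\in\Ob\}.
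\end{equation}
One nearby point of $\Xp$ is enough to make the SVC convex and to exhibit useful vectors in it.

\begin{lemma}[Safe Velocities]\label{lem:cone}
Let $x,p\in\Xe$ and $a\in\Xp$ with $\|a-x\|<h$. Then $\T(x)$ is convex and contains $\V(x)$. The set $\V(x)$ contains $0$, $a-x$ and
\begin{equation}\label{eq:z}
z:=\frac{(p-x)+\vartheta(a-x)}{1+\vartheta},\quad \vartheta:=\frac{\|p-x\|^2}{h^2-\|a-x\|^2}.
\end{equation}
Theorem~\ref{thm:exist} applies to $\mathcal U:=\{x\in\Xe:\dist_{\Xp}(x)<h\}$.
\end{lemma}

\begin{proof}
For $o\in\Ob$ put $B_o:=\|o-x\|^2-\epsilon^2\ge0$. Expanding $\|p-o\|^2\ge\epsilon^2$ and $\|a-o\|^2\ge\epsilon'^2$ gives
\begin{align}
2(o-x)^\top(p-x)&\le B_o+\|p-x\|^2,\nonumber\\
2(o-x)^\top(a-x)&\le B_o-(h^2-\|a-x\|^2).\label{eq:slater}
\end{align}
Hence $0,a-x,z\in\V(x)$.

Let $\mathcal C:=\{o\in\Ob:B_o=0\}$. We claim that
\[
\T(x)=\{y:(o-x)^\top y\le0\ \ \forall o\in\mathcal C\}.
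\]
The inclusion $\subset$ holds because $\Xe$ misses each $\mathcal B(o,\epsilon)$. Conversely, suppose that $y$ satisfies all the inequalities strictly. If $x+s_iy\notin\Xe$ for a sequence $s_i\downarrow0$, there are $o_i\in\Ob$ with $\|x+s_iy-o_i\|<\epsilon\le\|x-o_i\|$. Then $(o_i-x)^\top y>0$, and a limit point of $(o_i)$ lies in $\mathcal C$ and violates strictness. So $y\in\T(x)$. If the inequalities are not strict, add a small positive multiple of $a-x$, use \eqref{eq:slater}, and pass to the limit. This proves the claim, which gives convexity and $\V(x)\subset\T(x)$.

Finally, a polar vector $\xi$ satisfies $\xi^\top z\le0$. This is \eqref{eq:prox} with $M=h/(h^2-\|a-x\|^2)$, which is locally bounded in $x$.
\end{proof}

For $0\le\delta<h$ we use the notation $\zeta:=1-\delta^2/h^2$.

\begin{lemma}[Nearest Safe Point]\label{lem:near}
Let $r\in\R^n$ and $a\in\Xp$ with $\|a-r\|\le\delta<h$. Let $p$ be a point of $\Xe$ nearest to $r$. Then $\|p-a\|\le\delta$, and every $x\in\Xe$ satisfies
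\begin{equation}\label{eq:growth}
W:=\|x-r\|^2-\|p-r\|^2\ge\tfrac{\zeta}{2}\|x-p\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $s\in[0,1]$, give weight $s$ to $a$ and weight $(1-s)/2$ to each of $x$ and $p$. Let $y_s$ be the mean of this distribution and $V_s$ its mean squared distance from $y_s$. For any point $o$,
\begin{multline}\label{eq:var}
\|y_s-o\|^2=s\|a-o\|^2\\
+\tfrac{1-s}{2}\big(\|x-o\|^2+\|p-o\|^2\big)-V_s .
\end{multline}
Taking $o\in\Ob$ shows that $y_s\in\Xe$ whenever $V_s\le sh^2$.

Since $V_0\ge0$ and $V_1=0$, the equation $V_s=sh^2$ has a root in $[0,1)$. At any such root $\|y_s-r\|\ge\|p-r\|$, so \eqref{eq:var} with $o=r$ yields
\begin{equation}\label{eq:root}
\zeta sh^2\le(1-s)W/2 .
\end{equation}
Also $sh^2=V_s\ge(1-s)\|x-p\|^2/4$. This proves \eqref{eq:growth}.

Now take $x=p$, so that $W=0$ and $V_s=s(1-s)\|p-a\|^2$. If $\|p-a\|>h$, there is a positive root, contradicting \eqref{eq:root}. Thus $V_s\le sh^2$ for all $s$, and the segment $[p,a]$ lies in $\Xe$. Minimality of $p$ gives $(r-p)^\top(a-p)\le0$, and hence $\|a-p\|\le\|a-r\|\le\delta$.
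\end{proof}

\subsection{Motion to Goal}
By \eqref{eq:growth} the nearest point $p$ is unique, and
\begin{equation}\label{eq:w}
w:=\sqrt{2W/\zeta}\ge\|x-p\|,\qquad \|x-a\|\le\delta+w .
\end{equation}
We use $w$ as a Lyapunov function.

\begin{lemma}[Decrease]\label{lem:dec}
Let $r(\cdot)$ be Lipschitz with $\dist_{\Xp}(r(t))\le\delta<h$, and let $x(\cdot)$ solve \eqref{eq:svc}. At almost every time at which $0<w<h-\delta$,
\begin{equation}\label{eq:dec}
\dot w\le-\max\Big\{\frac{k\zeta w}{16},\frac{\|\dot x\|}{3}\Big\}+\frac2\zeta\|\dot r\| .
\end{equation}
At almost every time at which $w=0$, we have $\dot x=0$.
\end{lemma}

\begin{proof}
Choose $a$ and $p$ as in Lemma~\ref{lem:near}. By \eqref{eq:w}, Lemma~\ref{lem:cone} applies. Put $v:=\dot x/k$ and $D:=(r-x)^\top v$. Since $v$ is the projection of $r-x$ onto a convex set containing $0$, we have $D\ge\|v\|^2$. If $w=0$, then $x$ is nearest to $r$, so $D\le0$ and $v=0$.

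Let $w>0$, and take $z,\vartheta$ from \eqref{eq:z}. We have
\begin{align*}
2(r-x)^\top(p-x)&=W+\|p-x\|^2,\\
2(r-x)^\top(a-x)&\ge\|a-x\|^2-\delta^2 .
\end{align*}
With $H:=(w+\vartheta h)/(1+\vartheta)\ge\max\{w,\|z\|\}$, it follows that
\[
2(r-x)^\top z\ge\frac{W+\vartheta\zeta h^2}{1+\vartheta}\ge\frac{\zeta wH}{2}.
\]
For $s:=\zeta w/(4H)\le1$ the vector $sz$ lies in $\V(x)$, so $\|r-x-v\|\le\|r-x-sz\|$. Therefore
\[
2D\ge2s(r-x)^\top z-s^2\|z\|^2\ge\zeta^2w^2/16 .
\]
Together with $D\ge\|v\|^2$, this also gives $D\ge\zeta w\|v\|/6$.

The locally Lipschitz function $t'\mapsto\dist_{\Xe}(r(t'))^2$ is at most $\|r(t')-p(t)\|^2$, with equality at $t'=t$. Its derivative is thus $2(r-p)^\top\dot r$ almost everywhere. Consequently
\[
\zeta w\dot w=\dot W=-2kD+2(p-x)^\top\dot r,
\]
and \eqref{eq:dec} follows from \eqref{eq:w} and the two lower bounds on $D$.
\end{proof}

\begin{theorem}[Tracking]\label{thm:track}
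Let $x_0,x_d\in\Xe$. Let $r(\cdot)$ be Lipschitz with $r(0)=x_0$ and $r(t)=x_d$ for $t\ge T$. Suppose that
\[
\dist_{\Xp}(r(t))\le\delta<h,\qquad\|\dot r\|\le k\zeta^2(h-\delta)/64 .
\]
Then \eqref{eq:svc} has a unique solution, which stays in $\Xe$ for all $t\ge0$. It satisfies $\|x(t)-x_d\|\le he^{-k\zeta(t-T)/16}$ for $t\ge T$, and its length is at most $6/\zeta$ times that of $r$.
\end{theorem}

\begin{proof}
We have $x_0\in\mathcal U$ and $w(0)=0$. Along the maximal solution in $\mathcal U$, \eqref{eq:dec} and the speed bound keep $w\le(h-\delta)/2$. By \eqref{eq:w} the solution stays in a compact subset of $\mathcal U$. It is therefore complete, and it is the only solution because $\mathcal U$ is relatively open in $\Xe$.

For $t\ge T$ we have $p=x_d$ and $\dot r=0$, so \eqref{eq:dec} gives the exponential estimate. On each component of $\{t:w(t)>0\}$ the function $w$ starts from $0$. Integrating \eqref{eq:dec} there gives $\int\|\dot x\|\le(6/\zeta)\int\|\dot r\|$. Outside these components $\dot x=0$ almost everywhere.
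\end{proof}

When the reference path is a segment, no clock is needed. For $L:=\|x_d-x_0\|>0$ and $\mathbf e:=(x_d-x_0)/L$, use the look-ahead point
\begin{equation}\label{eq:los}
r(x):=\Proj_{[x_0,x_d]}\big(x+\tfrac25h\,\mathbf e\big).
\end{equation}
The resulting feedback is time-invariant and agrees with that of \cite{Berkane} near $x_d$.

\begin{theorem}[Line Following]\label{thm:line}
Let $x_0,x_d\in\Xe$, and suppose that $\dist_{\Xp}\le h/5$ on $[x_0,x_d]$. Then \eqref{eq:svc} with \eqref{eq:los} has a unique solution. It stays in $\Xe$, has length at most $5L$, and satisfies $\|x(t)-x_d\|\le he^{-k(t-T)/17}$ for $t\ge T:=5L/(kh)$.
\end{theorem}

\begin{proof}
Put $\delta:=h/5$, so that $\zeta=24/25$. Write $x=x_0+s\mathbf e+y$ with $y\perp\mathbf e$. While $\|x-r(x)\|<4\delta$, there is $a\in\Xp$ with $\|a-r(x)\|\le\delta$ and $\|a-x\|<h$. Then $x\in\mathcal U$ and $a-x\in\V(x)$, so the projection changes $r(x)-x$ by at most $\delta$. For $s\ge-2\delta$ this reads
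\[
\dot x/k=\min\{2\delta,L-s\}\,\mathbf e-y+\omega,\qquad\|\omega\|\le\delta .
\]
The solution therefore stays in the region $\|y\|\le\delta$, $-\delta\le s\le L+\delta$, where $\|x-r(x)\|\le\sqrt5\delta<4\delta$. It is unique and complete by Theorem~\ref{thm:exist}.

While $s\le L-2\delta$, we have $\dot s\ge k\delta$ and $\|\dot x\|\le\sqrt5k\delta$. Hence $s\ge L-2\delta$ from a first time $t_1\le T$ onward, and then $r=p=x_d$. At $t_1$,
\[
w=\sqrt{25/12}\,\|x-x_d\|\le3.3\,\delta<h-\delta .
\]
Lemma~\ref{lem:dec} gives the exponential estimate and bounds the remaining length by $3w(t_1)$. If $L\le2\delta$, then $t_1=0$ and $3w(0)\le5L$. Otherwise the total length is at most $\sqrt5(L-2\delta)+10\delta\le5L$.
\end{proof}

\section{The free-volume threshold}\label{sec:volume}
\subsection{One Random Waypoint}
Let $F:\R^n\to\R^n$ be injective and $\sigma$-Lipschitz, and let $\nu$ be the law of $F(G)$. The basic case is $F(y)=\sigma y$. With $\sigma=R/\sqrt n$, it describes a region of radius about $R$. Applying $\sqrt{2\pi}\sigma\Phi$ to each coordinate gives the uniform law on a cube.

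The reference path joins $x_0=F(y_0)$ to the waypoint $F(G)$ along the arc
\begin{equation}\label{eq:arc}
\varphi\mapsto F(y_0\cos\varphi+G\sin\varphi),\qquad0\le\varphi\le\pi/2 .
\end{equation}
It then follows the corresponding arc for $x_d$ backwards and stops at $x_d$. The whole path is traversed at constant speed. Arcs are used because, in high dimension, a chord between typical Gaussian points crosses a central ball of negligible volume, about which a volume bound says nothing.

\begin{theorem}[Volume Implies Navigation]\label{thm:volume}
Let $\Ob\subset\R^n$ be any closed set such that, for some $\eta\in(0,1)$,
\begin{equation}\label{eq:volume}
\nu(\Xp)\ge\exp\Big(-\frac{(1-\eta)^2h^2}{2\sigma^2}\Big).
\end{equation}
Let $x_0$ and $x_d$ each have law $\nu(\,\cdot\mid\Xp)$, and let the reference above have positive speed at most $k\eta^3h/4096$. With probability at least
\[
1-\frac{30}{\eta}\exp\Big(-\frac{\eta^2h^2}{32\sigma^2}\Big)
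\]
over $x_0$, $x_d$ and $G$, the solution of \eqref{eq:svc} is unique, stays in $\Xe$, converges exponentially to $x_d$, and has length at most $24/\eta$ times that of the reference.
\end{theorem}

\begin{proof}
Put $\mathcal S:=F^{-1}(\Xp)$, $\theta:=\nu(\Xp)$ and
\[
\alpha:=(1-\eta)h/\sigma,\qquad g:=\eta h/(4\sigma),\qquad b:=\alpha+g .
\]
By \eqref{eq:volume}, $e^{-b^2/2}\le\theta e^{-g^2/2}$. We may assume $g\ge1$, since the claim is otherwise empty.

First let $y_0$ be an unconditioned standard Gaussian vector. Set $y(\varphi):=y_0\cos\varphi+G\sin\varphi$ and $f(\varphi):=\dist_{\mathcal S}(y(\varphi))$. For fixed $\varphi>0$, the pair $(y_0,y(\varphi))$ can be realized as
\[
\big(\sqrt{\cos\varphi}\,G_1+sG_2,\ \sqrt{\cos\varphi}\,G_1+sG_3\big),
\]
where $s:=\sqrt{1-\cos\varphi}\le1$. Given $G_1$, the two entries are independent and have the same Gaussian law. If this law gives $\mathcal S$ mass at least $e^{-b^2/2}$, Theorem~\ref{thm:conc} bounds the conditional probability of $f(\varphi)>b+g$ by $e^{-g^2/2}$. Otherwise $y_0\in\mathcal S$ has conditional probability below $e^{-b^2/2}$. The event $\mathcal E_\varphi:=\{y_0\in\mathcal S,\ f(\varphi)>b+g\}$ thus satisfies
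\[
\Prob(\mathcal E_\varphi)\le\theta e^{-g^2/2}+e^{-b^2/2}\le2\theta e^{-g^2/2}.
\]

We next pass to the whole arc. The vectors $y(\varphi)$ and $y'(\varphi)$ are independent standard Gaussians, and $\dist_{\mathcal S}$ is $1$-Lipschitz, hence differentiable almost everywhere. Given $y(\varphi)$, the derivative $f'(\varphi)$ is therefore a centered normal variable of variance at most $1$. This gives $\E(|f'(\varphi)|-b)_+\le e^{-b^2/2}$, and so
\[
\E\big[\mathbf 1_{\mathcal E_\varphi}|f'(\varphi)|\big]\le(2b+1)\theta e^{-g^2/2}.
\]
If $y_0\in\mathcal S$ and $\max f>b+2g$, then $f(0)=0$ and $\int_0^{\pi/2}\mathbf 1_{\mathcal E_\varphi}|f'|\,d\varphi\ge g$. By Fubini's theorem and Markov's inequality,
\begin{align*}
\Prob(\max f>b+2g\mid y_0\in\mathcal S)&\le\frac{\pi(2b+1)}{2g}e^{-g^2/2}\\
&\le\frac{15}{\eta}e^{-g^2/2}.
\end{align*}

The same bound holds for the second arc. Outside the two exceptional events, the entire reference lies within
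\[
\delta:=\sigma(b+2g)=(1-\eta/4)h
\]
of $\Xp$. Since $\zeta\ge\eta/4$, Theorem~\ref{thm:track} applies.
\end{proof}

For $\sigma=R/\sqrt n$, the admissible free volume and the failure probability are both exponentially small in $n$. The feedback accounts for much of the exponent. The triangle inequality certifies the reference itself as safe only within distance $\epsilon'-\epsilon$ of $\Xp$. The projection replaces this distance by $h$, which multiplies the exponent by $(\epsilon'+\epsilon)/(\epsilon'-\epsilon)$.

Longer trips are covered as well. Suppose that \eqref{eq:volume} holds for every law $\mathcal N(y,\sigma^2I_n)$ centered on a curve of length $L$, and draw $x_0,x_d$ from the conditioned laws at its two ends. Insert the curve, translated by $\sigma G$, between the two arcs. Theorem~\ref{thm:conc}, applied at points spaced by $\sigma g$, shows that this adds at most $(1+4L/(\eta h))e^{-g^2/2}$ to the failure probability.

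\subsection{Sharpness}
\begin{theorem}[No Path Beyond the Threshold]\label{thm:sharp}
Fix $0<\epsilon<\epsilon'$ and $\eta>0$, and let $\nu=\mathcal N(0,\sigma^2I_n)$. For all sufficiently large $n$ and sufficiently small $\sigma$, there is a closed discrete set $\Ob$ with
\[
\nu(\Xp)\ge\exp\Big(-\frac{(1+\eta)^2h^2}{2\sigma^2}\Big)
\]
such that two independent points of law $\nu(\,\cdot\mid\Xp)$ lie in different components of $\Xe$ with probability at least $1/2$.
\end{theorem}

\begin{proof}
By Rogers' theorem \cite{Rogers}, for large $n$ the hyperplane $\{x_1=0\}$ has a periodic covering by closed $(n-1)$-dimensional balls of radius $(1-1/n)\epsilon$ with density at most $2n\log n$. Let $\Ob$ be the set of centers. Then $\Xe$ misses the hyperplane. By symmetry, the two points are on opposite sides of it with probability $1/2$.

Shrink the balls to radius $\epsilon_n:=(1-1/n)n^{-2/(n-1)}\epsilon$. Their density becomes at most $1/2$. By averaging over a period cell, we can translate $\Ob$ within the hyperplane so that the shrunken balls cover at most half of its Gaussian measure. A point belongs to $\Xp$ if its projection onto the hyperplane is uncovered and $|x_1|\ge h_n:=(\epsilon'^2-\epsilon_n^2)^{1/2}$. Hence $\nu(\Xp)\ge\Phi(-h_n/\sigma)$. It remains to note that $h_n\to h$ and that $\log\Phi(-s)\sim-s^2/2$ as $s\to\infty$.
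\end{proof}

Thus the exponent $(\epsilon'^2-\epsilon^2)/(2\sigma^2)$ is critical both for the existence of safe paths in the worst case and for the success of the controller \eqref{eq:svc}.

\section{Random worlds with obstacles of arbitrary shape}\label{sec:poisson}
In a random world the free space is spread out on much finer scales. This lets us take $\epsilon'-\epsilon$ of order $\epsilon/n$ and dispense with the waypoint.

\subsection{Distance to a Stationary Set}
Let $\A$ be a random closed set with translation-invariant law and $\theta:=\Prob(0\in\A)>0$. Define its averaged pair correlation by
\[
\chi(\sigma):=\theta^{-2}\,\Prob(0\in\A,\ \sqrt2\sigma G\in\A).
\]
The variable $Z_\sigma:=\theta^{-1}\Prob(\sigma G\in\A\mid\A)$ has mean $1$ and second moment $\chi(\sigma)$.

\begin{lemma}[Two-Point Criterion]\label{lem:chain}
Let $0=\sigma_0<\sigma_1<\dots<\sigma_J$ and $\beta>0$. Put $R_j:=\sigma_j(\sqrt{2\log\chi(\sigma_{j-1})}+4\sqrt\beta)$. Then
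\[
\Prob\Big(\dist_\A(0)>\sum_{j=1}^JR_j\Big)\le2Je^{-\beta}+\sqrt{\chi(\sigma_J)-1}.
\]
\end{lemma}

\begin{proof}
Let $s_j:=(\sigma_j^2-\sigma_{j-1}^2)^{1/2}$ and $\theta_j:=e^{-2\beta}/\chi(\sigma_{j-1})$. Define jointly stationary closed sets by $\A_0:=\A$ and
\[
\A_j:=\{x:\Prob(x+s_jG\in\A_{j-1}\mid\A)\ge\theta_j\}.
\]

We first show that $\A_J$ is likely to contain $0$. Let $Y_j:=\sum_{i\le j}s_iG_i$. By stationarity, for every bounded measurable $\psi$,
\begin{equation}\label{eq:plant}
\E[\psi(\A-Y_j)\mid0\in\A]=\E[Z_{\sigma_j}\psi(\A)].
\end{equation}
Stationarity and the definition of $\A_j$ also give
\begin{multline*}
\Prob(0\in\A_{j-1},\ s_jG\notin\A_j)\\
=\Prob(-s_jG\in\A_{j-1},\ 0\notin\A_j)\le\theta_j .
\end{multline*}
By \eqref{eq:plant} at index $j-1$ and the Cauchy--Schwarz inequality,
\begin{multline*}
\Prob(Y_{j-1}\in\A_{j-1},\ Y_j\notin\A_j\mid0\in\A)\\
\le\sqrt{\chi(\sigma_{j-1})\theta_j}=e^{-\beta}.
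\end{multline*}
Sum over $j$ and use \eqref{eq:plant} at index $J$. Since $\E|Z_{\sigma_J}-1|\le\sqrt{\chi(\sigma_J)-1}$, we obtain
\[
\Prob(0\notin\A_J)\le Je^{-\beta}+\sqrt{\chi(\sigma_J)-1}.
\]

We now descend from $\A_J$ to $\A$. Condition on $\A$, and suppose that $\A_j$ contains a point $x$ with $\|x\|\le R$. Apply Theorem~\ref{thm:conc} with $b^2=2\log(1/\theta_j)$ and $g^2=2\beta$. Except with probability $e^{-\beta}$, the point $x+s_jG$ is within $s_j(b+g)\le R_j$ of $\A_{j-1}$. Then $s_jG$ is within $R+R_j$ of $\A_{j-1}$. By stationarity,
\[
\Prob(\dist_{\A_{j-1}}(0)>R+R_j)\le\Prob(\dist_{\A_j}(0)>R)+e^{-\beta}.
\]
Iterating from $j=J$ and $R=0$ completes the proof.
\end{proof}

\subsection{Poisson Worlds}
Let $\Ob$ be the union of independent copies of a random nonempty compact set $K$, translated to the points of a Poisson process of intensity $\lambda$. Write $K_R:=\{x:\dist_K(x)<R\}$. The {\it coverage} is $\mu:=\lambda\,\E\vol K_\epsilon$, so a given point lies in $\Xe$ with probability $e^{-\mu}$.

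\begin{assumption}\label{as:size}
For some $\rho\ge1$, almost surely $\vol K_\epsilon\le\vol\mathcal B(0,\rho\epsilon)$.
\end{assumption}

This allows every set of diameter at most $(\rho-1)\epsilon$, including cups and mazes. It also allows every set of at most $\rho^n$ points, however far apart.

We use two volume comparisons. The first is Kneser's inequality \cite{Kneser}:
\begin{equation}\label{eq:kneser}
\vol K_{sR}\le s^n\vol K_R,\qquad s\ge1 .
\end{equation}
For finite $K$ it follows by scaling inside each Voronoi cell, and in general by exhaustion. It shows that the obstacles are locally finite, and that Assumption~\ref{as:size} remains true with $\epsilon'$ in place of $\epsilon$. Second, if $\vol K_1\le\vol\mathcal B(0,\rho)$, the Brunn--Minkowski inequality gives, for $0<s<1$,
\begin{equation}\label{eq:bm}
\frac{\vol K_{1-s}}{\vol K_1}\le e^{-ns/\rho},\qquad\frac{\vol K_{1+s}}{\vol K_1}\ge1+\frac{ns}{\rho}.
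\end{equation}

\begin{lemma}[Decorrelation]\label{lem:decor}
Suppose Assumption~\ref{as:size} holds, and choose units with $\epsilon'=1$. Put $\A:=\Xp$, $m:=\lambda\,\E\vol K_1$ and $\sigma_*:=16\rho^{3/2}/n$. Then $\chi(0)=e^m$, and for $0<\sigma\le\rho/\sqrt{2n}$,
\[
\chi(\sigma)\le\exp\big(3me^{-(\sigma/\sigma_*)^2}\big)+\exp\Big(m-\frac{n}{512\rho^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $Y:=\sqrt2\sigma G$, and define the continuous functions
\[
\Gamma_R(y):=\lambda\,\E\vol\{x\in K_1:x+y\in K_R\}\le m .
\]
The Poisson void formula gives $\chi(\sigma)=\E e^{\Gamma_1(Y)}$. Set
\[
q:=\frac{\sqrt{2n}\,\sigma}{16\rho}\le\frac1{16},\qquad R:=\sqrt{1+3q^2},
\]
and $\gamma:=e^{-nq^2/(2\rho)}=e^{-(\sigma/\sigma_*)^2}$.

{\it Small shifts.} Let $\|u\|\le q$, $x\in K_1$ and $x+u\notin K_R$. Choose $o\in K$ with $\|x-o\|<1$. The parallelogram law gives
\[
\|x-u-o\|^2<2+2q^2-R^2=1-q^2 .
\]
Thus $x-u\in K_{1-q^2/2}$. By \eqref{eq:bm}, such points $x$ have volume at most $\gamma\vol K_1$. Hence, for all $y$,
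\begin{equation}\label{eq:shift}
\Gamma_1(y)\le\Gamma_R(y+u)+m\gamma .
\end{equation}

{\it Mean overlap.} By the Riesz rearrangement inequality \cite[Thm.~3.7]{LL}, the Gaussian average of $\vol(K_R\cap(K_R-Y))$ does not decrease when $K_R$ is replaced by a ball of equal volume. By \eqref{eq:kneser}, that ball has radius $R'\le\sqrt2\rho$. Its intersection with its translate by $y$ lies in a ball of squared radius $(R'^2-\|y\|^2/4)_+$, and so has relative volume at most $e^{-n\|y\|^2/(16\rho^2)}$. Therefore
\begin{align*}
\E\,\Gamma_R(Y)&\le mR^n\,\E e^{-16q^2\|G\|^2}\\
&=m\Big(\frac{1+3q^2}{1+32q^2}\Big)^{n/2}\le me^{-6nq^2}\le m\gamma .
\end{align*}

{\it Concentration.} The closed set $\{\Gamma_R\le2m\gamma\}$ contains $Y$ with probability at least $1/2$. By Theorem~\ref{thm:conc}, $Y$ is within $q$ of this set except with probability $e^{-q^2/(4\sigma^2)}=e^{-n/(512\rho^2)}$. In the good case \eqref{eq:shift} gives $\Gamma_1(Y)\le3m\gamma$. In the exceptional case we use $\Gamma_1\le m$.
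\end{proof}

\begin{theorem}[Poisson Worlds]\label{thm:poisson}
There are universal constants $c,C>0$ such that the following holds under Assumption~\ref{as:size}. Let $n\ge2$, fix $x_0,x_d$ at distance $L>0$, and take $h=\epsilon/\sqrt{n-1}$ in \eqref{eq:los}.
\begin{enumerate}
\item Suppose $\mu\le cn/\rho^3$. Conditionally on $x_0,x_d\in\Xe$, all conclusions of Theorem~\ref{thm:line} hold with probability at least
\[
1-C\big(1+L\sqrt n/\epsilon\big)\exp\big(-c\sqrt{n/\rho^3}\big).
\]
\item Suppose that the law of $K$ is rotation invariant, $n\ge C$ and $\mu\ge C\rho n$. Conditionally on $x_0\in\Xe$, with probability at least $1-2e^{-n}$ the component of $x_0$ in $\Xe$ lies in $\mathcal B(x_0,\epsilon/\sqrt n)$. If the obstacles have diameter at most $L-3\epsilon$, one may also condition on $x_d\in\Xe$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Choose units with $\epsilon'=1$. Then $\epsilon^2=1-1/n$ and $h=n^{-1/2}$. By \eqref{eq:kneser}, $m\le2\mu\le2cN$, where $N:=n/\rho^3$. By enlarging $C$, we may assume that $N$ exceeds any fixed universal constant.

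Let $\beta:=c_1\sqrt N\ge1$, with a small universal $c_1$ chosen below. Let $J$ be the least integer with $4^J\ge4\beta$, and put $\sigma_j:=2^j\sigma_*$ for $1\le j\le J$. Then $2^J\le4\sqrt\beta$, so $\sigma_J\le\rho/\sqrt{2n}$ for large $N$. If $c\le1/2048$, the last term in Lemma~\ref{lem:decor} is at most $e^{-N/1024}$. For large $N$, that lemma gives
\begin{gather*}
\log\chi(\sigma_{j-1})\le3me^{-4^{j-1}}+1\qquad(1\le j\le J),\\
\chi(\sigma_J)-1\le6me^{-4\beta}+e^{-N/1024}\le e^{-2\beta}.
\end{gather*}
The radii in Lemma~\ref{lem:chain} therefore satisfy, with a universal $C_1$,
\[
\sum_jR_j\le C_1\sigma_*(\sqrt m+\beta)\le16C_1(\sqrt{2c}+c_1)\,h .
\]
Choose $c_1$ and $c$ so that this is at most $h/10$. Then every fixed point $y$ satisfies
\[
\Prob(\dist_{\Xp}(y)>h/10)\le(2J+1)e^{-\beta}\le e^{-\beta/2}.
\]

Conditioning on $x_0,x_d\in\Xe$ amounts to deleting the obstacles at distance less than $\epsilon$ from these two points. This only enlarges $\Xp$, so the bound persists. Apply it at no more than $2+5L/h$ points that form an $h/10$-net of $[x_0,x_d]$. Outside the exceptional events, $\dist_{\Xp}\le h/5$ on the segment, and Theorem~\ref{thm:line} applies. Taking $c\le c_1/2$ gives the stated probability.

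2) Choose units with $\epsilon=1$. The obstacles whose distance from $x_0$ lies in $[1,1+1/n)$ are unaffected by either conditioning. By \eqref{eq:bm}, their number is Poisson with mean at least $\mu/\rho$. Each has an almost surely unique nearest point $x_0+s\omega$ with $\|\omega\|=1$. By isotropy, the directions $\omega$ are independent and uniform.

If a unit vector $u$ satisfies $\omega^\top u\ge2/\sqrt n$, then
\[
\|u/\sqrt n-s\omega\|^2\le1/n-4s/n+s^2<1,
\]
so $x_0+u/\sqrt n\notin\Xe$. The caps $\{\omega:\omega^\top u\ge2/\sqrt n\}$ form a family of VC dimension at most $n+1$. Their measure tends to $\Phi(-2)>1/50$. By the $\varepsilon$-net theorem \cite{BEHW}, there is a universal integer $C_2$ such that, for large $n$, $C_2n$ independent uniform directions meet every such cap except with probability $e^{-n}$. For large $C$, the Poisson number is at least $C_2n$ except with probability $e^{-n}$. Outside these two events, the sphere of radius $n^{-1/2}$ about $x_0$ misses $\Xe$.
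\end{proof}

At coverage $cn/\rho^3$ with $\rho$ fixed, only an exponentially small fraction of space is safe. The robot still crosses it along a path at most five times as long as the segment, using only the obstacle points at distance exactly $\epsilon$.

\section{Continuous sensor-based implementation}\label{sec:cont}
The smoothing in \cite{Berkane} requires obstacles of positive reach. For arbitrary obstacles we project onto the set \eqref{eq:V} instead:
\begin{equation}\label{eq:cont}
\dot x=k\,\Proj_{\V(x)}(r-x).
\end{equation}
This is a control barrier function filter \cite{Ames} with one barrier for each obstacle point. It is closely related to the separating-hyperplane law of \cite{AK}.

\begin{theorem}[Continuous Feedback]\label{thm:cont}
The right-hand side of \eqref{eq:cont} is continuous in $(x,r)$ wherever $\dist_{\Xp}(x)<h$. Theorems~\ref{thm:track}, \ref{thm:line}, \ref{thm:volume} and \ref{thm:poisson}(1) hold for \eqref{eq:cont}, except that uniqueness is not asserted: solutions exist, and every maximal solution has the other stated properties.
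\end{theorem}

\begin{proof}
The map $\V$ has closed graph and convex values. Let $a\in\Xp$ with $\|a-x\|<h$. Inequality \eqref{eq:slater} holds whether or not $x\in\Xe$, so $\V(x)\ne\emptyset$. For $z\in\V(x)$ and $s\in(0,1]$, the vector $z_s:=(1-s)z+s(a-x)$ satisfies every constraint with a common positive slack. Constraints with $\|o-x\|\ge\epsilon+2\|z_s\|$ hold automatically, so only a bounded set of obstacle points matters. Hence $z_s\in\V(x')$ for all $x'$ near $x$. Thus $\V$ is continuous there, and so is the projection onto it. Peano's theorem gives local solutions.

Along any solution, $B_o=\|o-x\|^2-\epsilon^2$ satisfies $\dot B_o\ge-kB_o$ for every $o\in\Ob$, so $\Xe$ is forward invariant. Apart from existence and uniqueness, the earlier proofs used only that $\dot x/k$ is the projection of $r-x$ onto a closed convex set lying between $\V(x)$ and $\T(x)$. They therefore apply to \eqref{eq:cont}.
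\end{proof}

The law \eqref{eq:cont} can be evaluated from an ideal omnidirectional range scan. A reading $s\ge\epsilon$ in the unit direction $\omega$ contributes the constraint $\omega^\top z\le(s^2-\epsilon^2)/(2s)$. The right-hand side increases with $s$, so occluded points are redundant. Moreover, $\|r-x\|\le h$ along the trajectories above, so the projection has norm at most $h$. A sensing radius of $\epsilon+2h$ is thus enough.

\section{Conclusion}
In high dimension, a lower bound on the free volume can replace all geometric assumptions on the obstacles for navigation between typical points of larger clearance. Safety velocity cones with one random waypoint attain the same worst-case volume exponent as a planner with a map. In isotropic Poisson worlds with bounded volume radius, a time-invariant version attains the optimal order of coverage for every obstacle shape. We have not determined whether the fixed reference $r\equiv x_d$ does as well in those worlds. It also remains open whether the distance $e^{c\sqrt n}$ can be raised to $e^{cn}$ for arbitrary shapes.

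\begin{thebibliography}{99}
\bibitem{Khatib} O. Khatib, ``Real-time obstacle avoidance for manipulators and mobile robots,'' {\it Int. J. Robot. Res.}, vol.~5, 1986.
\bibitem{KR} D. E. Koditschek and E. Rimon, ``Robot navigation functions on manifolds with boundary,'' {\it Adv. Appl. Math.}, vol.~11, 1990.
\bibitem{Berkane} S. Berkane, ``Navigation in unknown environments using safety velocity cones,'' in {\it Proc. Amer. Control Conf.}, 2021; arXiv:2007.06649.
\bibitem{AK} O. Arslan and D. E. Koditschek, ``Sensor-based reactive navigation in unknown convex sphere worlds,'' {\it Int. J. Robot. Res.}, vol.~38, 2019.
\bibitem{SB24} L. Smaili and S. Berkane, ``Real-time sensor-based feedback control for obstacle avoidance in unknown environments,'' arXiv:2403.08614, 2024.
\bibitem{SB25} L. Smaili and S. Berkane, ``A smooth penalty-based feedback law for reactive obstacle avoidance with convergence guarantees,'' arXiv:2511.09799, 2025.
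\bibitem{Sawant2} M. Sawant et al., ``Hybrid feedback control design for non-convex obstacle avoidance,'' arXiv:2304.10598, 2023.
\bibitem{SawantN} M. Sawant, I. Polushin, and A. Tayebi, ``N-dimensional convex obstacle avoidance using hybrid feedback control,'' arXiv:2403.11279, 2024.
\bibitem{BKS} J. Brown Kramer and L. Sabalka, ``Multidimensional online robot motion,'' arXiv:0903.4696, 2009.
\bibitem{Elam} K. Elamvazhuthi, ``Noise-induced navigation in non-convex domains and compact manifolds,'' arXiv:2610.10949, 2026.
\bibitem{KF} S. Karaman and E. Frazzoli, ``High-speed flight in an ergodic forest,'' arXiv:1202.0253, 2012.
\bibitem{Biroli} G. Biroli et al., ``Interplay between percolation and glassiness in the random Lorentz gas,'' arXiv:2003.11179, 2020.
\bibitem{CM} P. Charbonneau and M. Michelen, ``On the critical value of void percolation in high dimensions,'' arXiv:2611.07196, 2026.
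\bibitem{VB} L. G. Valiant and G. J. Brebner, ``Universal schemes for parallel communication,'' in {\it Proc. ACM STOC}, 1981.
\bibitem{Hsu} D. Hsu, L. E. Kavraki, J.-C. Latombe, R. Motwani, and S. Sorkin, ``On finding narrow passages with probabilistic roadmap planners,'' in {\it Proc. WAFR}, 1998.
\bibitem{Fu} J. H. G. Fu, ``Tubular neighborhoods in Euclidean spaces,'' {\it Duke Math. J.}, vol.~52, 1985.
\bibitem{Pisier} G. Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in {\it Lecture Notes in Math.}, vol.~1206, Springer, 1986.
\bibitem{Frieze} A. M. Frieze, ``On the independence number of random graphs,'' {\it Discrete Math.}, vol.~81, 1990.
\bibitem{OV} F. Otto and C. Villani, ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality,'' {\it J. Funct. Anal.}, vol.~173, 2000.
\bibitem{Cornet} B. Cornet, ``Existence of slow solutions for a class of differential inclusions,'' {\it J. Math. Anal. Appl.}, vol.~96, 1983.
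\bibitem{HBD} A. Hauswirth, S. Bolognani, and F. D\"orfler, ``Projected dynamical systems on irregular, non-Euclidean domains for nonlinear optimization,'' {\it SIAM J. Control Optim.}, vol.~59, 2021; arXiv:1809.04831.
\bibitem{Ledoux} M. Ledoux, {\it The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{Rogers} C. A. Rogers, ``A note on coverings,'' {\it Mathematika}, vol.~4, 1957.
\bibitem{Kneser} M. Kneser, ``\"Uber den Rand von Parallelk\"orpern,'' {\it Math. Nachr.}, vol.~5, 1951.
\bibitem{LL} E. H. Lieb and M. Loss, {\it Analysis}, 2nd ed. AMS, 2001.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' {\it J. ACM}, vol.~36, 1989.
\bibitem{Ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' {\it IEEE Trans. Autom. Control}, vol.~62, 2017.
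\end{thebibliography}
\end{document}
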